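# When does migration stop? Crowding feedback on dynamic community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether the crowding feedback in the population games of Govaert, Zino and Tegling brings migration to an end. We assume constant carrying capacities, an irreducible movement matrix, and one environmental response per community. We prove that the community densities converge for all capacities and initial states if and only if the movement matrix is reversible. Spare capacity stops migration for all rates, capacities and initial states if and only if the movement graph is a two-way tree. On a directed ring with arbitrary rates and capacities, we determine the critical population size exactly. Below it, migration always stops. Between it and the total capacity, an open set of initial states launches a wave that circulates forever. On a ring of $n$ equal communities, the critical population fills only a fraction $(1+o(1))\log n/n$ of the capacity.

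## I. Introduction

Community networks describe who meets whom when the players of a population game learn by imitation [1]. Govaert, Zino and Tegling [2] let players move between communities, at rates set by an environmental feedback. In other eco-evolutionary models, such feedback acts on the payoffs [3], [4]. The convergence results of [2] concern the frequencies of the actions. For the full system state, convergence of the community densities is taken as a hypothesis.

The dynamic feedback proposed in [2, Example 2] raises the out-migration rate of a community while it is above its carrying capacity, and lowers the rate otherwise. It is simulated there for two communities with seasonal capacities. We ask a more basic question: *if the capacities are constant and there is room for everyone, does migration stop?*

Related models do not settle this question. The divisible sandpile, in which each site passes on exactly its excess, stabilizes on a finite connected undirected graph whenever the mass fits [5]. Fixed-energy sandpiles with prescribed discrete topplings can stay active at lower densities [6]. In control theory, proportional-integral controllers on the edges of a distribution network balance the load under suitable conditions on the graph [7], while complex Laplacian eigenvalues can destabilize linear second-order consensus, notably on directed rings [8]. Under the feedback of [2], however, spare capacity leaves no equilibrium with positive migration rates. Whether migration stops is a global, nonlinear question.

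For constant capacities and irreducible movement matrices, we obtain three results.

1. The densities converge for all capacities and initial states exactly when the movement matrix is reversible (Theorems 1 and 2). The converse uses a total capacity equal to the population size.
2. With spare capacity, the total migration up to time $t$ is $O(\log t)$ on every network, and it is finite under an explicit condition (Theorem 3).
3. This condition is sharp on directed rings, apart from the case of equality. Moreover, every movement graph other than a two-way tree admits rates and capacities for which migration continues forever despite spare capacity (Theorem 4 and its corollaries).

Section II introduces the model and Section III contains the results. Section IV gives two case studies, and Section V lists open questions.

*Notation:* The all-ones vector is $\mathbf 1$, and $\mathbf 1^\perp$ is the space of vectors with zero sum. The pseudoinverse of $L$ is $L^+$. Logarithms are natural. We write $w(z)=z-1-\log z\ge 0$. This function decreases on $(0,1]$ and increases on $[1,\infty)$.

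## II. Model

### A. Population game on a community network

Let $\mathcal H=\{1,\dots,n\}$, $n\ge2$, be the set of communities. The fraction of the population that lives in $h$ and plays action $i$ is $x_{ih}$. The community densities are $\eta_h=\sum_i x_{ih}$, and the population state has entries $y_i=\sum_h x_{ih}$. Given positive rewards $r_i$, an interaction matrix $W$ and a non-negative movement matrix $\Lambda=(\lambda_{hk})$, the dynamics of [2] are

$$\dot x_{ih}=\sum_k(\lambda_{kh}\phi_kx_{ik}-\lambda_{hk}\phi_hx_{ih})+\sum_kW_{hk}\Big(\eta_hx_{ik}r_i(y)-x_{ih}\sum_jx_{jk}r_j(y)\Big).\tag{1}$$

As in [2, Example 2], the environmental response $\phi_h$ is common to all outflows of community $h$.

### B. Dynamic flow process

The diagonal of $\Lambda$ cancels in (1), so we set it to zero.

**Assumption 1.** The matrix $\Lambda$ is irreducible, and the carrying capacities $\kappa_h$ are positive constants.

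This assumption holds throughout. Put $q_h=\sum_k\lambda_{hk}$ and $P_{hk}=\lambda_{hk}/q_h$. The outflow of $h$ is $J_h=q_h\phi_h\eta_h$, and its inflow is $I_h=\sum_kP_{kh}J_k$. Summing (1) over the actions and adding the feedback of [2, Example 2] gives the autonomous system

$$\dot\eta_h=I_h-J_h,\tag{2}$$

$$\dot\phi_h=\phi_h(1-\phi_h)\Big(\frac{\eta_h}{\kappa_h}-1\Big).\tag{3}$$

The maximal response has been normalized to one by rescaling $\phi$ and time. States satisfy $\eta_h>0$, $\sum_h\eta_h=1$ and $0<\phi_h<1$, and the dynamics preserve these conditions. The total capacity is $K=\sum_h\kappa_h$. There is *spare capacity* if $K>1$.

**Definition 1.** Migration *stops* along a solution if $\int_0^\infty J_h\,dt<\infty$ for all $h$.

Let $\pi$ be the positive probability vector with $\sum_k\pi_k\lambda_{kh}=\pi_hq_h$. The matrix $\Lambda$ is *reversible* if $\pi_h\lambda_{hk}=\pi_k\lambda_{kh}$ for all $h,k$ [9]. Define $L_{hh}=\pi_hq_h$ and $L_{hk}=-\pi_k\lambda_{kh}$ for $k\ne h$. Then (2) reads

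$$\dot\eta=-Lv,\qquad v_h=\phi_h\eta_h/\pi_h.\tag{4}$$

The matrix $L$ has zero row and column sums, and its kernel is spanned by $\mathbf 1$. It is symmetric exactly when $\Lambda$ is reversible.

### C. Overshoot

Define

$$\theta_h=\log\frac{\phi_h}{1-\phi_h},\qquad \psi_h=-q_h\log(1-\phi_h)>0,\qquad E_h=w(\eta_h/\kappa_h)+\psi_h,$$

and let $\Theta=\sum_h\kappa_h\theta_h$.

**Lemma 1.** *Along every solution,*

$$\dot\theta_h=\eta_h/\kappa_h-1,\qquad \dot\Theta=1-K,\tag{5}$$

$$\dot\psi_h=J_h/\kappa_h-q_h\phi_h,\tag{6}$$

$$\dot E_h=(1/\kappa_h-1/\eta_h)\,I_h.\tag{7}$$

*If migration stops, then $\phi\to0$ and $\eta\to\eta^*$ with $0<\eta^*_h\le\kappa_h$.*

*Proof.* The identities follow by differentiation. If migration stops, then $\dot\eta$ is integrable, so $\eta$ converges. By (6), $\phi_h$ is integrable. It is also Lipschitz, so it tends to zero, and (5) forces $\eta_h^*\le\kappa_h$. Finally, $\eta^*_h\ge\eta_h(0)\exp(-q_h\int_0^\infty\phi_h)>0$. ∎

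Without inflow, $E_h$ is conserved. An overcrowded community therefore falls below its capacity before its response returns to the initial value. To measure this overshoot, let

$$b_h(f)=\frac{f}{e^{f/\kappa_h}-1}\quad(f>0),\qquad b_h(0)=\kappa_h.\tag{8}$$

For $f>0$ we have $b_h(f)<\kappa_h<f+b_h(f)$. For $\ell,f>0$,

$$w\Big(\frac{\ell}{\kappa_h}\Big)\le w\Big(\frac{\ell+f}{\kappa_h}\Big)\iff \ell\ge b_h(f),\tag{9}$$

and equality holds on one side exactly when it holds on the other. Thus a community that expels mass $f$ in an isolated burst retains $b_h(f)$. This is the final-size relation of Kermack and McKendrick [10], with residents in the role of susceptibles.

For $\mathcal C\subseteq\mathcal H$, define

$$K_{\mathcal C}=\sum_{h\in\mathcal C}\kappa_h,\qquad M_{\mathcal C}=\min_{F\ge0}\Big(F+\sum_{h\in\mathcal C}b_h(F)\Big),\tag{10}$$

and write $M=M_{\mathcal H}$. The expression being minimized is the mass of a travelling group of size $F$ plus the mass it leaves behind. Both quantities in (10) are homogeneous of degree one in the capacities. Since $b_h'(0)=-1/2$, we have $M_{\mathcal C}<K_{\mathcal C}$ whenever $|\mathcal C|\ge3$.

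## III. Results

### A. Reversibility and convergence

We begin with the movement matrices for which the feedback always settles. The Lyapunov function has the usual form for integral control, a quadratic term plus a term for the integrators (compare [7]).

**Theorem 1.** *Let $\Lambda$ be reversible. Then $\eta(t)$ converges from every initial state. If $K>1$, migration stops. If $K\le1$, then $\eta_h(t)\to\max\{\kappa_h,c\pi_h\}$, where $c>0$ is such that these limits sum to one.*

*Proof.* If $K>1$, set $\bar\eta=\kappa/K$ and $c=0$. If $K\le1$, set $\bar\eta_h=\max\{\kappa_h,c\pi_h\}$ with $c$ as in the statement. In both cases let $\bar\phi_h=c\pi_h/\bar\eta_h\in[0,1]$. Then $(\bar\phi_h-\phi_h)(\bar\eta_h-\kappa_h)\ge0$ in every state.

With $d=\eta-\bar\eta\in\mathbf 1^\perp$, consider the non-negative function

$$V=\tfrac12d^\top L^+d-\sum_h\frac{\kappa_h\bar\eta_h}{\pi_h}\Big(\bar\phi_h\log\phi_h+(1-\bar\phi_h)\log(1-\phi_h)\Big).$$

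Since $L$ is symmetric, the first term has derivative $-d^\top(v-c\mathbf 1)$, where $\pi_h(v_h-c)=\phi_hd_h+\bar\eta_h(\phi_h-\bar\phi_h)$. The remaining terms have derivative $\sum_h\bar\eta_h(\phi_h-\bar\phi_h)(\eta_h-\kappa_h)/\pi_h$. Hence

$$\dot V=-\sum_h\frac1{\pi_h}\Big(\phi_hd_h^2+\bar\eta_h(\bar\phi_h-\phi_h)(\bar\eta_h-\kappa_h)\Big).$$

Both terms in the bracket are non-negative, so both are integrable.

If $K>1$, the second term is a positive multiple of $\phi_h$. Thus migration stops, and Lemma 1 applies. If $K\le1$, then $\bar\phi_h>0$, and the boundedness of $V$ keeps $\phi_h$ away from zero. So $d$ is square integrable and Lipschitz, and it tends to zero. ∎

For the converse, we use the known instability of second-order consensus under complex eigenvalues [8]. The next lemma shows that suitable capacities produce such an eigenvalue for every non-reversible matrix.

**Lemma 2.** *If $\Lambda$ is not reversible, there are positive capacities with $K=1$ such that $L\operatorname{diag}(\kappa)^{-1}$ has a non-real eigenvalue.*

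*Proof.* Delete row and column $n$ of $L$. The result $L^\circ$ is invertible. It is not symmetric, because the zero row and column sums would otherwise make $L$ symmetric. Choose $j\ne k$ such that the $(j,k)$ and $(k,j)$ entries of $(L^\circ)^{-1}$ differ. Let $\mathcal T=\{j,k,n\}$ and $\mathcal R=\mathcal H\setminus\mathcal T$, and form the Schur complement

$$\hat L=L_{\mathcal{TT}}-L_{\mathcal{TR}}L_{\mathcal{RR}}^{-1}L_{\mathcal{RT}},$$

with $\hat L=L$ if $\mathcal R$ is empty. It has zero row and column sums. Its off-diagonal entries are non-positive, since $L_{\mathcal{RR}}^{-1}\ge0$ entrywise. Its $\{j,k\}$ block is the inverse of the corresponding block of $(L^\circ)^{-1}$, so $\hat L$ is not symmetric.

Write $\hat L=S+N$ with $S$ symmetric and $N\neq 0$ skew-symmetric. Since $N$ is $3\times3$ with zero row sums, its off-diagonal entries all have the same modulus. Hence all off-diagonal entries of $S$ are strictly negative. Let $\hat\kappa$ be the probability vector on $\mathcal T$ proportional to $(1/|S_{kn}|,1/|S_{jn}|,1/|S_{jk}|)$. Comparing off-diagonal entries and row sums gives

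$$S=\sigma\big(\operatorname{diag}(\hat\kappa)-\hat\kappa\hat\kappa^\top\big)\quad\text{for some }\sigma>0.$$

As $S$ is positive definite on $\mathbf 1^\perp$, there are a non-constant complex vector $u$ and a real $\omega\ne0$ with $Nu=\mathrm i\omega Su$. Add a constant to $u$ so that $\hat\kappa^\top u=0$. Then $\hat Lu=\sigma(1+\mathrm i\omega)\operatorname{diag}(\hat\kappa)u$.

Extend $\hat\kappa$ by zeros to a vector $\kappa$ on $\mathcal H$. The polynomial

$$\det(L-\mu\operatorname{diag}(\kappa))=\det L_{\mathcal{RR}}\,\det(\hat L-\mu\operatorname{diag}(\hat\kappa))$$

is a cubic in $\mu$ with a non-real root. By Rouché's theorem, a non-real root persists for nearby positive probability vectors $\kappa$. ∎

**Theorem 2.** *Let $\Lambda$ be non-reversible. There are capacities with $K=1$ and a number $\phi_0>0$ such that $\eta(t)$ fails to converge for Lebesgue-almost every initial state with $\max_h\phi_h(0)<\phi_0$.*

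*Proof.* Take $\kappa$ from Lemma 2, with non-real eigenvalue $\mu$. By (5), $\Theta$ is conserved. Each level set of $\Theta$ contains exactly one equilibrium of the form $\eta=\kappa$, $\bar\phi_h=c\pi_h/\kappa_h$, and $c\to0$ as $\Theta\to-\infty$.

We first show that if $\eta(t)$ converges, the solution tends to this equilibrium. Since $\ddot\eta$ is bounded, $\dot\eta\to0$, so $v_h-v_k\to0$ for all $h,k$ by (4). If the limit of $\eta$ differed from $\kappa$, one community $h$ would end above its capacity and another, $k$, below. Then $\phi_h\to1$ and $\phi_k\to0$, contradicting $v_h-v_k\to0$. So $\eta\to\kappa$, and every limit point of $\phi$ is a multiple of $(\pi_h/\kappa_h)_h$. Conservation of $\Theta$ excludes multiples on the boundary of $[0,1]^n$ and identifies the multiple as $c$.

On the level set, use the coordinates $\xi_h=\kappa_h(\theta_h-\bar\theta_h)$ and $\dot\xi=\eta-\kappa$, both in $\mathbf 1^\perp$, where $\bar\theta$ corresponds to $\bar\phi$. The linearization is

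$$\ddot\xi=-cL\operatorname{diag}(\kappa)^{-1}\big(\dot\xi+\operatorname{diag}(\mathbf 1-\bar\phi)\xi\big).$$

In the time variable $\sqrt c\,t$, this system tends to $\xi''=-L\operatorname{diag}(\kappa)^{-1}\xi$ as $c\to0$. An eigenvector for $\mu$ lies in the range of $L$ and so has zero sum. The limit system therefore has the eigenvalues $\pm\sqrt{-\mu}$, one of which has positive real part. Hence the equilibrium has an unstable eigenvalue for all small $c$.

For such $c$, a solution that tends to the equilibrium eventually lies in its local center-stable manifold, which has positive codimension [11, Theorem III.7]. These solutions fill a null subset of the level set. A small $\phi_0$ forces $c$ to be small, and Fubini's theorem completes the proof. ∎

### B. A sufficient condition for stopping

We now assume spare capacity and allow any irreducible movement matrix. Fix $h\ne z$, and run the Markov chain $P$ from $k$ until it reaches $z$. Let $g_k$ be the expected number of visits to $h$, counting time zero. Then $g_z=0$, $0\le g_k\le g_h$ and $g_h\ge1$. Let $G_h$ be the maximum of $g_h$ over $z\ne h$.

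For $k\ne z$ we have $g_k-(Pg)_k=\delta_{kh}$. Therefore $\frac{d}{dt}\sum_kg_k\eta_k=-J_h+(Pg)_zJ_z$, and for $s\le t$,

$$\int_s^tJ_h\le\sum_kg_k\big(\eta_k(s)-\eta_k(t)\big)+G_h\int_s^tJ_z.\tag{11}$$

**Theorem 3.** *Let $K>1$. Every solution satisfies $\int_0^tJ_h=O(\log t)$ and $\liminf_{t\to\infty}\eta_h(t)>0$ for all $h$. Moreover, migration stops from every initial state if*

$$F+\sum_{h\in\mathcal H}b_h(G_hF)>1\quad\text{for all }F\ge0.\tag{12}$$

*Proof.* *Step 1: one community is almost closed on a long time window.* Let $a=(K-1)/(2K)$, and let $z=z(t)$ minimize $\theta_z(t)$. By (5), $\theta_z(t)\le\Theta(0)/K-2at$. Since $\dot\theta_z\ge-1$, we get $\theta_z\le\Theta(0)/K-at$ throughout the window $[(1-a)t,t]$. As $J_z\le q_ze^{\theta_z}$, community $z$ emits $o(1)$ during this window.

By (11), every community $h$ emits at most $G_h+o(1)$ during the window. Covering $[1,t]$ by $O(\log t)$ such windows gives $\int_0^tJ_h=O(\log t)$. By (6), also $\int_0^t\phi_h=O(\log t)$. So for each $h$, the window contains a time $s$ with $\psi_h(s)=o(1)$.

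*Step 2: reduction to a bound on the lower limits.* If migration stops, Lemma 1 gives positive limits. Suppose that it does not stop. Then (11) with $s=0$ shows that $\int_0^\infty J_h=\infty$ for every $h$. Put

$$\ell_h=\liminf_{t\to\infty}\eta_h(t),\qquad F=1-\sum_h\ell_h\ge0.$$

We will prove that

$$\ell_h\ge b_h(G_hF)\quad\text{for all }h.\tag{13}$$

This gives $\ell_h>0$. Summing (13) over $h$ shows that (12) fails, so the theorem follows.

If $\ell_h\ge\kappa_h$, then (13) is immediate. Let $\ell_h<\kappa_h$. We claim that $\eta_h=\kappa_h$ at arbitrarily late times. Otherwise $\eta_h<\kappa_h$ eventually, and the non-negative functions $\psi_h$ and $E_h$ are eventually non-increasing. Both then converge, so $w(\eta_h/\kappa_h)$ converges and $\eta_h\to\ell_h$. By (5), $\phi_h$ decays exponentially, contradicting $\int_0^\infty J_h=\infty$. The claim also implies $F\ge\kappa_h-\ell_h>0$.

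*Step 3: the response at these times.* Let $t\to\infty$ through times with $\eta_h(t)=\kappa_h$. Take $s$ from Step 1 and put $U=\int_s^tJ_h$. Then

$$\kappa_h+U\le\ell_h+G_hF+o(1).\tag{14}$$

If $z(t)=h$, this holds because $U=o(1)$ and $F\ge\kappa_h-\ell_h$. Otherwise it follows from (11), since $\eta_k\ge\ell_k-o(1)$ on the window gives

$$\sum_kg_k(\eta_k(s)-\ell_k)\le G_hF+o(1),\qquad \sum_kg_k(\eta_k(t)-\ell_k)\ge\kappa_h-\ell_h-o(1).$$

For $u\in[s,t]$, let $Y(u)=\kappa_h+\int_u^tJ_h$. The inflow is non-negative, so $Y\ge\eta_h$ and $-\dot Y/Y\le q_h\phi_h$. Integrating gives $q_h\int_s^t\phi_h\ge\log(1+U/\kappa_h)$. By (6) and (14),

$$E_h(t)=\psi_h(t)\le\psi_h(s)+w\Big(1+\frac U{\kappa_h}\Big)\le w\Big(\frac{\ell_h+G_hF}{\kappa_h}\Big)+o(1).$$

Every late excursion of $\eta_h$ below $\kappa_h$ starts at such a time $t$. By (7), $E_h$ does not increase during the excursion, so the same bound holds for $w(\eta_h/\kappa_h)$ throughout it. Along times at which $\eta_h\to\ell_h$, we obtain $\ell_h>0$ and $w(\ell_h/\kappa_h)\le w((\ell_h+G_hF)/\kappa_h)$. Now (9) gives (13). ∎

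### C. Perpetual migration

A community that stays below its capacity for a long time drives its response close to zero. It can then absorb a whole burst from its neighbor before reacting, and it overshoots in turn. The next theorem shows that this can repeat forever around a cycle.

**Theorem 4.** *Let $\mathcal C=\{1,\dots,\nu\}\subseteq\mathcal H$, with $\nu\ge3$ and $M_{\mathcal C}<1<K_{\mathcal C}$. There is $\varepsilon>0$, depending only on the capacities in $\mathcal C$, with the following property. Suppose that $P_{h,h+1}\ge1-\varepsilon$ for all $h\in\mathcal C$, with indices modulo $\nu$, and that $K-K_{\mathcal C}\le\varepsilon^2$. Then, for a non-empty open set of initial states and every $h\in\mathcal C$,*

$$\liminf_{t\to\infty}\eta_h(t)<\kappa_h<\limsup_{t\to\infty}\eta_h(t),$$

*and $\int_0^tJ_h$ has exact order $\log t$. The open set contains all states in which $\eta_1$ is close enough to one and the responses are equal and small enough.*

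*Proof.* *Constants.* Choose $F>0$ with $F+\sum_{\mathcal C}b_h(F)<1$, and write $\beta_h=b_h(F)$. Choose $\delta\in(0,F)$ such that

$$\beta_h+\nu\delta<\kappa_h\quad(h\in\mathcal C),\qquad F+\sum_{h\in\mathcal C}(\beta_h+\nu\delta)<1.$$

Call $h\in\mathcal C$ *light* if $\eta_h\le\beta_h+\nu\delta$, and *heavy* if $\eta_h\ge F+\beta_h$. Let $\eta_{\rm out}$ be the mass outside $\mathcal C$. If $\eta_{\rm out}\le\delta$ and all communities of $\mathcal C$ except $h$ are light, then $h$ is heavy.

By (5), there is $\gamma\in(0,1)$ such that $\dot\theta_h\le-\gamma$ when $h$ is light and $\dot\theta_h\ge\gamma$ when $h$ is heavy. Put

$$\underline\kappa=\min_{h\in\mathcal C}\kappa_h,\qquad \alpha=\frac{\gamma}{2K_{\mathcal C}},\qquad B=1+\frac1{\alpha\underline\kappa(K_{\mathcal C}-1)}.$$

Choose $\varepsilon>0$ such that $5\nu\varepsilon<\delta$, $2B\varepsilon\le1$, and

$$\frac{5\nu\varepsilon\, e^{2/\kappa_h}}{\kappa_h}\le w\Big(\frac{\beta_h}{\kappa_h}\Big)-w\Big(\frac{\beta_h+\delta}{\kappa_h}\Big)\quad(h\in\mathcal C).\tag{15}$$

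The remaining constants may depend on $\Lambda$. Choose $A>0$ and then $T$ such that $q_he^{-A}\le\gamma\varepsilon$ and $T>2(1+e^A)/(q_h\kappa_h)$ for all $h\in\mathcal C$. A large constant $R$ is chosen last.

For $h\in\mathcal C$ let $D_h=-A-\theta_h$, and put $\Sigma=\sum_{\mathcal C}\kappa_hD_h$. Then $\dot D_h\le1$, $K_{\mathcal C}-1\le\dot\Sigma\le K_{\mathcal C}$, and

$$J_h\le\gamma\varepsilon e^{-D_h}.\tag{16}$$

In particular, $h$ emits at most $\varepsilon$ during any interval on which $D_h\ge0$ and $h$ is always light or always heavy.

*The recurrent conditions.* Let $\Omega_1$ be the set of states satisfying:

- (a) $\eta_j\le\beta_j+(\nu+1-j)\delta$ for $2\le j\le\nu$, and $\eta_{\rm out}\le(2\nu+2)\varepsilon$;
- (b) $D_1\ge\alpha\Sigma$, $D_j\ge0$ for $j\in\mathcal C$, and $D_i\ge\gamma D_j$ for $2\le i<j\le\nu$;
- (c) $\Sigma\ge R$, and $-\log\phi_k\le\Sigma/(K_{\mathcal C}-1)$ for $k\notin\mathcal C$.

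The initial states named in the theorem satisfy these inequalities strictly, so they lie in the interior of $\Omega_1$. Condition (c) is forward invariant, because $-\log\phi_k$ has derivative at most one. An inequality $D_i\ge\gamma D_j$ persists while $i$ is light, because $\dot D_i\ge\gamma\ge\gamma\dot D_j$.

Define $\Omega_2,\dots,\Omega_\nu$ by cyclic relabeling. We show that a solution in $\Omega_1$ at time $t_0$ later reaches $\Omega_2$. The same argument then applies at each stage around the cycle.

*Waiting phase.* Consider the time during which $D_1\ge0$, communities $2,\dots,\nu$ are light, and $\eta_{\rm out}\le\delta$. Community 1 is then heavy, so each community of $\mathcal C$ emits at most $\varepsilon$. These emissions and the initial outside mass total at most $(3\nu+2)\varepsilon<\delta$. Hence neither lightness nor the bound on $\eta_{\rm out}$ can fail first. The phase ends at a time $t_1$ with $D_1(t_1)=0$. Its length $\tau=t_1-t_0$ satisfies

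$$\alpha\underline\kappa\,\Sigma(t_0)\le\tau\le D_1(t_0)/\gamma.\tag{17}$$

For $k\notin\mathcal C$, inequality (11) with $z=1$ gives $\int_{t_0}^{t_1}J_k\le2G_k$. Using $\theta_k=\psi_k/q_k+\log\phi_k$ with (5), (6), (c) and (17), we obtain

$$\int_{t_0}^{t_1}\eta_k=\kappa_k\big(\tau+\theta_k(t_1)-\theta_k(t_0)\big)\le B\kappa_k\tau+\frac{2G_k}{q_k}.$$

The average of $\eta_{\rm out}$ over the phase is therefore at most $B\varepsilon^2+O(1/R)$. For large $R$, it follows that $\eta_{\rm out}\le\varepsilon$ at some time in $[t_0,t_1]$.

*Burst phase.* At $t_1$ we have $D_1=0$ and $D_2\ge\gamma D_j$ for all $j\in\mathcal C$. Hence $D_2(t_1)\ge2\alpha\Sigma(t_1)$. Both $D_2$ and $\Sigma$ have bounded derivatives. For large $R$, therefore, $D_2\ge\alpha\Sigma\ge\alpha R$ on $[t_1,t_1+T]$, and by (16) community 2 emits at most $\varepsilon$ on this interval.

As long as communities $3,\dots,\nu$ remain light, each of them also emits at most $\varepsilon$ after $t_1$. Let $U$ be the mass emitted by community 1 since $t_1$. At most $\varepsilon U$ of it goes to communities other than 2. Counting all these emissions, the waiting phase and the initial outside mass, each community of $\mathcal C\setminus\{2\}$ has received at most

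$$(4\nu+1)\varepsilon+\varepsilon U$$

since $t_0$. In particular, $U\le1+(4\nu+1)\varepsilon+\varepsilon U$, which gives $U\le2$. The amount received is thus at most $5\nu\varepsilon<\delta$. So communities $3,\dots,\nu$ stay light, and these bounds hold on all of $[t_1,t_1+T]$.

Community 1 is heavy at $t_1$, so $D_1$ becomes negative. While $D_1\le0$, we have $\psi_1\ge\psi_1(t_1)$, and (6) yields

$$q_1\int_{t_1}^t\phi_1\le\frac{2}{\kappa_1}.$$

During this time $\phi_1\ge1/(1+e^A)$. By the choice of $T$, $D_1$ first returns to zero at a time $t_2<t_1+T$, and necessarily $\eta_1(t_2)\le\kappa_1$.

The last display also gives $\eta_1\ge\kappa_1e^{-2/\kappa_1}$ on $[t_1,t_2]$. By (7), $E_1$ decreases by at most $5\nu\varepsilon e^{2/\kappa_1}/\kappa_1$ on this interval. Moreover, $\psi_1(t_2)=\psi_1(t_1)$, and (9) gives

$$w\Big(\frac{\eta_1(t_1)}{\kappa_1}\Big)\ge w\Big(\frac{F+\beta_1}{\kappa_1}\Big)=w\Big(\frac{\beta_1}{\kappa_1}\Big).$$

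By (15), $w(\eta_1(t_2)/\kappa_1)\ge w((\beta_1+\delta)/\kappa_1)$. Hence $\eta_1(t_2)\le\beta_1+\delta$.

*Iteration.* At time $t_2$, communities $3,\dots,\nu$ have each gained less than $\delta$ and move forward one place in the cyclic order. Community 1 takes the last place, with $\eta_1\le\beta_1+\delta$ and $D_1=0$. The outside mass was at most $\varepsilon$ at some time and has since gained at most $(2\nu+1)\varepsilon$. Finally, $D_2\ge\alpha\Sigma$, and the other inequalities have persisted. So the state lies in $\Omega_2$.

The stages therefore repeat forever. In each one, a heavy community becomes light and emits at least $F-\delta>0$. Since the outflows are bounded, the starting times $s_j$ of the stages tend to infinity. This proves the claim about the lower and upper limits.

By (17) and $D_h(t)\le D_h(0)+t$, we have $s_{j+1}\le C(1+s_j)$ for a constant $C$. So the number of stages before time $t$ is at least of order $\log t$. Theorem 3 gives the matching upper bound on $\int_0^tJ_h$. ∎

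A *directed ring* has $P_{h,h+1}=1$ for all $h\in\mathcal H$, with indices modulo $n$. Then $G_h=1$, and (12) says that $M>1$. Theorem 3 and Theorem 4 with $\mathcal C=\mathcal H$ give the exact threshold.

**Corollary 4.1.** *Consider a directed ring with $n\ge3$ and $K>1$. If $M>1$, migration stops from every initial state. If $M<1$, it fails to stop for a non-empty open set of initial states.*

Thus the critical value of the occupancy $1/K$ is $M/K$. It depends neither on the movement rates nor on the order of the communities around the ring.

**Corollary 4.2.** *Fix a strongly connected directed graph on $\mathcal H$ without loops. Migration stops for all movement matrices with this graph, all capacities with $K>1$ and all initial states if and only if the graph is a tree with every edge present in both directions.*

*Proof.* On such a tree, each edge is a cut. The stationary flows across it balance, so $\Lambda$ is reversible and Theorem 1 applies.

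Any other strongly connected graph has a directed cycle $\mathcal C$ of length at least three. Since $M_{\mathcal C}<K_{\mathcal C}$, we can scale the capacities on $\mathcal C$ so that $M_{\mathcal C}<1<K_{\mathcal C}$. Give the cycle edges unit rates, make all other rates and capacities small, and apply Theorem 4. ∎

**Remark 1.** The construction in Corollary 4.2 works for an open set of rates and capacities. The waves of Theorem 4 complete only of order $\log t$ laps by time $t$, a slowing down familiar from heteroclinic cycles [12]. A finite simulation can therefore look convergent during a pause between bursts.

## IV. Case Studies

### A. Equal capacities

Let $\kappa_h=K/n$ on a directed ring. Substituting $F=sK/n$ in (10), the critical occupancy is $m_n/n$, where

$$m_n=\min_{s>0}\Big(s+\frac{ns}{e^s-1}\Big)=\log n+\log\log n+O(1).$$

For the upper bound, take $s=\log(n\log n)$. For the lower bound, the second term is at least $\frac12\sqrt n\log n$ when $s\le\frac12\log n$. For larger $s$, the sum is at least $s+\frac12n(\log n)e^{-s}\ge1+\log(\frac12n\log n)$.

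| Number of communities $n$ | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Critical occupancy $m_n/n$ (rounded) | 0.915 | 0.456 | 0.075 | 0.010 |

On a one-way ring of one hundred equal communities, a population that fills 8% of the capacity can overcrowd every community infinitely often. With symmetric two-way movement on the same ring, Theorem 1 shows that migration stops at every occupancy below 100%.

### B. A Hawk–Dove game without seasons

Let $W$ be non-negative, symmetric and irreducible, with positive diagonal. Consider a two-action matrix game with positive entries and an interior evolutionarily stable state $\hat y$. By [2, Theorems 1 and 2], every solution of (1) with interior $y(0)$ satisfies $y(t)\to\hat y$, and $x_{ih}/\eta_h\to\hat y_i$ whenever $\liminf\eta_h>0$.

The limits in Theorem 1 are positive, and convergence of $x$ implies convergence of $\eta$. Theorems 1 and 2 therefore show that the full system state $x(t)$ converges for all capacities and all interior initial states if and only if $\Lambda$ is reversible.

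Every irreducible movement matrix on two communities is reversible. The two-community oscillations simulated in [2] thus require the seasonal forcing. Three communities can oscillate without it. Take a directed ring with $\kappa_1=\kappa_2=\kappa_3=0.35$. Then

$$K=1.05,\qquad M\le0.35\Big(1+\frac{3}{e-1}\Big)<0.97.$$

Start almost everyone in one community, with both actions present and with small equal responses. By Theorem 3, the densities stay away from zero, so the composition of each community tends to $\hat y$. By Theorem 4, each community is nevertheless overcrowded infinitely often.

## V. Conclusion

For constant capacities, reversibility of the movement matrix characterizes when the crowding feedback of [2] converges for all capacities and initial states. With spare capacity, migration grows at most logarithmically in time, but only two-way trees guarantee that it stops for all rates and capacities. On directed rings, the critical population size is the explicit minimum (10).

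Three questions remain open. The first is the borderline case $M=1$ on the ring. The second is whether the factors $G_h$ can be removed from (12), which would make the directed ring the worst network for every capacity profile. The third is whether every non-reversible movement matrix admits perpetual migration for some capacities with $K>1$. Theorem 2 establishes non-convergence for all such matrices only at $K=1$.
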